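# Causal Discovery in Arbitrarily Switching Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric guarantees for causal discovery in non-stationary time series rely on a pattern in time, such as periodicity, long stationary segments or Markov regimes. We ask what can be learned without one. A continuous-valued series is generated by finitely many unknown, non-degenerate mechanisms. A hidden schedule, which may be adversarial and may react to the data, decides which of them act at each step. We give one estimator, based on a single trajectory, with three guarantees. For every schedule in which the regimes recur, it recovers the maximal regime graphs. For exogenous schedules with memory, it recovers all regime graphs. For exogenous schedules of zero entropy, it also recovers the graph in force at all but a vanishing fraction of times. For lagged graphs the first guarantee is the best possible, and zero entropy is the exact boundary for the third. Contemporaneous effects are recovered up to an explicit equivalence.

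## 1 Introduction

Constraint-based causal discovery reads a graph from the conditional independences of a distribution. For time series, methods such as PCMCI (Runge et al., 2019) obtain that distribution by pooling over time, which requires the mechanisms to stay fixed. Gao et al. (2023) allow finitely many mechanisms that repeat periodically. Their algorithm PCMCI$_\Omega$ searches for the period and tests within each phase, and their analysis covers discrete-valued series in the infinite-sample limit.

Many systems keep no such timetable. A controller or a central bank changes its rule in response to the observed past and to information that the analyst lacks. The active regime is then a hidden common cause of all present variables and also an effect of the past. No conditional independence need survive, and there may be no recognizable subsample on which the mechanisms are constant.

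We show that a temporal pattern is needed for learning *when* a graph acts, but not for learning which maximal graphs act. Our contributions are as follows.

- **Arbitrary schedules.** We certify causal structure with finite-sample validity and recover the maximal regime graphs. The sample size needed is uniform over all schedules that visit the regimes often enough (Theorem 3.1). Graphs may be dense, and regimes may share mechanisms or have different causal orders.
- **Schedules with memory.** We recover the number of regimes and all their graphs, including nested and repeated ones (Theorem 3.2).
- **Schedules of zero entropy.** We also recover the schedule and the transition densities, without knowing the kind of pattern (Theorem 3.3).
- **Converses.** Non-maximal graphs cannot be identified in general, and every ergodic schedule of positive entropy makes the time-indexed graph unlearnable for some mechanisms (Theorem 4.3).

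### 1.1 Related Work

Besides periodicity, existing methods use smooth dependence on time (Huang et al., 2020) or persistent regimes (Saggioro et al., 2020; Rahmani and Frossard, 2023; Rabel and Runge, 2025). Hidden Markov regimes can be identified nonparametrically under rank conditions (Allman et al., 2009; Hu and Shum, 2012).

Another line restricts the mechanisms. It includes switched linear systems (Vidal et al., 2003) and Gaussian switching models (Balsells-Rodas et al., 2024). Closest to us, Hulsman et al. (2026) identify regimes from the law of the trajectory, with contemporaneous effects and any regime process that does not depend on the observations. They assume exponential-family noise and a restricted class of analytic equations. Our schedule may depend on the observations, our competing models are nonparametric, and we prove consistency from one trajectory.

For mixtures of DAGs, conditional independence does not even determine the skeleton (Saeed et al., 2020; Varıcı et al., 2024). Anandkumar et al. (2012) and Mazaheri et al. (2026) use the fact that a finite latent class creates only low-rank dependence, and recover a sparse union or shared graph. That idea is our starting point. Lemma 3.4 goes further by determining which parent sets occur together in one regime.

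We also borrow several tools and ideas. Derivations are standard in transcendence theory (Ax, 1971). Reporting what all accepted models share follows Peters et al. (2016), and choosing the simplest fit that passes many residual tests follows Frick et al. (2014). Zero entropy plays a similar role in the filtering theorem of Furstenberg (1967) and the selection theorem of Kamae (1973).

## 2 SwitchCD: Learning Causal Structure without a Schedule Model

### 2.1 Preliminaries

Let $X_t\in\mathbb R^n$, let $\tau\ge1$ bound the lag, and put $Z_t=(X_{t-\tau},\dots,X_{t-1})$. The coordinates of $(Z_t,X_t)$ are indexed by $V=[n]\times\{0,\dots,\tau\}$, where $(j,k)$ stands for $X^j_{t-k}$. Let $d=|V|$. Logarithms are natural.

**Definition 2.1 (Window graph).** A window graph $G$ gives each $j\in[n]$ a parent set $\mathrm{Pa}_G(j)\subseteq V\setminus\{(j,0)\}$, with no cycle of contemporaneous edges. The *family* of $j$ is $F_G(j)=\mathrm{Pa}_G(j)\cup\{(j,0)\}$.

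**Definition 2.2 (Switching SCM).** A *mechanism* for $j$ is a conditional density $\theta$ of $X^j_t$ given a parent set, viewed as a function of the coordinates in its family $F_\theta$. A *library* is a finite set of mechanisms. A *regime* $s$ chooses one mechanism $\theta_{j,s}$ for each $j$, so that the parent sets form a window graph $G_s$. Its transition density is $p_s(x\mid z)=\prod_j\theta_{j,s}$.

A switching SCM has $K$ distinct regimes, a filtration $(\mathcal F_t)_{t\ge0}$ to which $X$ is adapted, and a *schedule* $S_t\in[K]$. For $t\ge1$, $S_t$ is $\mathcal F_{t-1}$-measurable and

$$X_t\mid\mathcal F_{t-1}\ \sim\ p_{S_t}(\cdot\mid Z_t).$$

The filtration may contain hidden processes. We observe only $X_{1-\tau},\dots,X_T$. The initial values are $\mathcal F_0$-measurable. By convention $X_t=0$ for $t\le-\tau$ and $\mathcal F_t=\mathcal F_0$ for $t<0$.

**Definition 2.3 (Covering).** Write $G\preceq H$ if each family of $G$ lies in some family of $H$. Write $G\sim H$ if also $H\preceq G$. Let $\mathrm{size}(G)$ be the number of subsets of $V$ that lie in a family of $G$.

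If $G\preceq H$, then $\mathrm{size}(G)\le\mathrm{size}(H)$, with equality exactly when $G\sim H$. Among graphs without contemporaneous edges, $\preceq$ is edge inclusion and $\sim$ is equality. In general, equivalent graphs have the same moral graph.

Often they are equal. Call $G$ *rigid* if, for each contemporaneous edge $i\to j$, some parent of $i$ is not a parent of $j$. For example, the past of $X^i$ may serve as that parent. A rigid $G$ has $n$ pairwise incomparable families, so $H\sim G$ implies $F_H(j)=F_G(\pi(j))$ for a permutation $\pi$. Each $j$ then equals $\pi(j)$ or is its contemporaneous parent in $G$. Acyclicity forces $\pi$ to be the identity, so $H=G$.

**Definition 2.4 (Memory).** For $h>\tau$, define the matrix

$$\Pi_T(u,b)=\tfrac1T\,\#\{h<t\le T:(S_{t-h},\dots,S_{t-\tau-1})=u,\ S_t=b\}.$$

A schedule has *memory* if, for some $h$, every limit point of $\Pi_T$ has rank $K$.

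An irreducible Markov chain with invertible transition matrix has memory almost surely, with $h=\tau+1$.

**Definition 2.5 (Entropy).** Let $\mathsf H_{r,T}$ be the empirical conditional entropy of $S_t$ given $S_{t-r},\dots,S_{t-1}$, for $t$ uniform in $[T]$ and with $S_t=1$ for $t\le0$. Put $\mathrm{ent}(S)=\inf_r\limsup_T\mathsf H_{r,T}$.

For a stationary ergodic schedule this is almost surely the entropy rate. It is zero for periodic schedules, for schedules with $o(T)$ change points, and for interval codings of several incommensurate cycles.

### 2.2 Assumptions for SwitchCD

An *$M$-grid* is a product of $M$-element subsets of $\mathbb R$.

**A1. Upper bounds.** We know $\tau$, a bound $K_{\rm ub}\ge K$, and $B\ge1$ such that every mechanism is *$B$-regular*, meaning bounded by $B$ and $B$-Lipschitz.

**A2. Non-degeneracy.** For every $N$ and Lebesgue-almost every $a\in\mathbb R^N$, the numbers $\theta(a\circ\iota)$ are algebraically independent over $\mathbb Q$. Here $\theta$ ranges over the library and $\iota$ over the injections $F_\theta\to[N]$.

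For lagged effects there is a linear alternative.

**A2′. Linear non-degeneracy.** It is known that there are no contemporaneous edges. For each $j$ and almost every finite grid of values of $z$, the densities $\theta(\cdot\mid a)$ are linearly independent. Here $\theta$ ranges over the mechanisms for $j$, and $a$ over the parent configurations of $\theta$ in the grid.

The last assumption is not used in Theorem 3.1.

**A3. Exogeneity and stability.** The whole schedule is $\mathcal F_0$-measurable. The mechanisms are positive almost everywhere, which is automatic under A2. Almost surely, the empirical distributions of $X_1,\dots,X_T$ form a tight sequence.

A2 and A2′ take the place of faithfulness. Section 4.1 shows that any library satisfies A2 after an arbitrarily small random perturbation, and that analytic additive-noise models satisfy A2′.

Some limit on the library is essential. With infinitely many mechanisms, the equation $X_t=f(Z_t)+\epsilon_t$ is reproduced by parentless mechanisms $c+\epsilon_t$ under the schedule $c=f(Z_t)$.

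## 3 SwitchCD Algorithm

An *explanation* $E$ consists of window graphs $H_1,\dots,H_L$ with $L\le K_{\rm ub}$, $B$-regular mechanisms for them with products $q_1,\dots,q_L$, and labels $\ell\in[L]^T$. Under A2′ we allow only lagged edges. The true regimes with $\ell=S$ form an explanation.

For a signed measure $\mu$, let $\|\mu\|^2=\iint e^{-|u-u'|^2}d\mu(u)\,d\mu(u')$. This is the Hilbert norm of its Gaussian kernel embedding. For $m\ge\tau$, put $W^m_t=(X_{t-m},\dots,X_{t-1})$. The residual of $E$ on a set $A\subseteq[T]$ is

$$\mathrm{Res}_E(A,m)=\frac1T\sum_{t\in A}\Big(\delta_{(W^m_t,X_t)}-\delta_{W^m_t}\otimes q_{\ell_t}(\cdot\mid Z_t)\Big).$$

We weight the sets $A$ using a universal code (Ryabko, 1984). Let $Q_r$ be the law on $[K_{\rm ub}]^T$ of an order-$r$ Markov chain, started from $1,\dots,1$, whose transition rows are drawn independently and uniformly from the simplex. Put $Q=\sum_{r\ge1}2^{-r}Q_r$ and $\mathrm{len}(a)=-\log Q(a)$.

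Now draw $a,a'\sim Q$ and uniform $i,i'\in[K_{\rm ub}]$, all independently. Let $e^{-\kappa(A)}$ be the probability that $\{t:a_t=i,\ a'_t=i'\}=A$, and set

$$\varepsilon_T(A)=\sqrt{8\,(\kappa(A)+5\log T)/T}.$$

**Algorithm 1 (SwitchCD).**

1. Accept $E$ if $\|\mathrm{Res}_E(A,m)\|\le\varepsilon_T(A)$ for all $A\subseteq[T]$ and $\tau\le m\le T$.
2. Return the set $\mathcal C_T$ of graphs $G$ such that every accepted explanation has some $H_l\succeq G$.
3. Return an accepted explanation $(\hat L,\hat H,\hat q,\hat\ell)$ that minimizes $\sum_l\mathrm{size}(H_l)$ and, subject to this, $\mathrm{len}(\ell)$.

**Overview of Algorithm 1.** Step 1 builds a confidence set that models nothing about the schedule. Step 2 reports the structure that no member of this set can avoid. Step 3 selects the sparsest member with the simplest labels. Ties may be broken arbitrarily, and the output is arbitrary if nothing is accepted.

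### 3.1 Theoretical Guarantees

**Theorem 3.1 (Arbitrary schedules).** Assume A1. For every schedule and every $T\ge\tau$, there is an event $\Omega_T$ of probability at least $1-4T^{-3}$ with the following properties.

(a) On $\Omega_T$, every $G\in\mathcal C_T$ satisfies $G\preceq G_s$ for some regime $s$.

(b) Assume also A2 or A2′. For all $\rho,R>0$ there is $T_0$, depending only on $\rho$, $R$, the regimes and the bounds in A1, such that for $T\ge T_0$, on $\Omega_T$,

$$\#\{t\le T:S_t=s,\ |Z_t|\le R\}\ge\rho T\quad\Longrightarrow\quad G_s\in\mathcal C_T .$$

Suppose each regime eventually meets the condition in (b) for some $\rho$ and $R$. Then, almost surely for all large $T$, the maximal elements of $\mathcal C_T$ are the maximal regime graphs, up to $\sim$.

**Theorem 3.2 (Schedules with memory).** Assume A1, A2 and A3. Almost surely, if the schedule has memory, then for all large $T$ we have $\hat L=K$ and, after relabeling, $\hat H_s\sim G_s$ for all $s$.

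**Theorem 3.3 (Schedules of zero entropy).** Assume A1, A3, and A2 or A2′. Almost surely, the following holds if $\mathrm{ent}(S)=0$ and every regime has positive lower frequency. For all large $T$ we have $\hat L=K$, and after a relabeling that may depend on $T$,

$$\hat H_s\sim G_s\ \text{ for all }s,\qquad \tfrac1T\#\{t\le T:\hat\ell_t\ne S_t\}\to0,\qquad \hat q_s\to p_s\ \text{ locally uniformly}.$$

For rigid graphs, including all lagged graphs, $\sim$ is equality in these statements.

The theorems rest on three lemmas, proved in full in the Appendix. The first is the main one. It says that finitely many models cannot imitate a regime by sharing its families among themselves, whatever their mechanisms and weights.

**Lemma 3.4 (Covering).** Assume A2. Let each $q_l$, $l\in[L]$, be a product of $n$ measurable real functions, one on each family of $H_l$. Let $w_s,w'_l:\mathbb R^{n\tau}\to\mathbb R^r$ be measurable, and suppose

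$$\sum_sw_s(z)\,p_s(x\mid z)=\sum_lw'_l(z)\,q_l(x\mid z)\quad\text{a.e.}\tag{1}$$

Suppose the vectors $w_s(z)$, $s\in I$, are linearly independent for $z$ in a set of positive measure. Then there is an injection $\pi:I\to[L]$ with $G_s\preceq H_{\pi(s)}$.

The same holds under A2′ if the $H_l$ have only lagged edges and each factor of $q_l$ is integrable in its present coordinate.

*Proof sketch.* On a large grid, a mechanism has more independent values than any fixed collection of functions that each miss part of its family. Hence, on a subgrid, some derivation of the field $\mathbb R$ detects the mechanism and annihilates those functions. Applying one derivation per variable isolates $w_s$ on the left of (1). On the right, it removes every $l$ that does not cover $G_s$. ∎

Given an explanation, write $A_{s,l}=\{t\le T:S_t=s,\ \ell_t=l\}$. Write a window $W^m_t$ as $(v,z)$, where $z$ consists of its last $\tau$ slices.

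**Lemma 3.5 (Limits of accepted explanations).** Assume A1. There are events $\Omega_T$ of probability at least $1-4T^{-3}$, on which the true explanation is accepted, with the following property. Fix $m\ge\tau$. Take any sequence, with $T\to\infty$, of outcomes in $\Omega_T$ and accepted explanations. The schedule may vary along the sequence. Then, along a subsequence:

(i) the graphs $H_l$ are constant, and the fitted mechanisms converge locally uniformly to sub-probability densities, with products $q_l$;

(ii) each measure $\frac1T\sum_{t\in A_{s,l}}\delta_{W^m_t}$ converges vaguely to a measure with a density $w_{s,l}(v,z)$;

(iii) for every set $J$ of pairs with $\kappa\big(\bigcup_{(s,l)\in J}A_{s,l}\big)=o(T)$, including the set of all pairs,

$$\sum_{(s,l)\in J}w_{s,l}(v,z)\,\big(p_s(x\mid z)-q_l(x\mid z)\big)=0\quad\text{a.e.}\tag{2}$$

*Proof sketch.* The true residuals are martingales for every schedule. Subtracting them from the residuals of an accepted explanation and using compactness gives (2). ∎

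**Lemma 3.6 (Windows under an exogenous schedule).** Assume A1 and A3. Fix $h\ge\tau$ and $m=h+\tau$, and write a window as $(y,x_1,\dots,x_h)$ with $y=(x_{1-\tau},\dots,x_0)$. Almost surely the following holds.

Suppose $\kappa(A_T)=o(T)$, or $A_T=\{t\le T:S_t=b\}$. Every subsequence has a further subsequence along which $\frac1T\sum_{t\in A_T}\delta_{W^m_t}$ converges weakly to the density

$$\sum_{\sigma\in[K]^h}\lambda_\sigma(y)\prod_{i=1}^hp_{\sigma_i}(x_i\mid x_{i-\tau},\dots,x_{i-1}).\tag{3}$$

Here $\lambda_\sigma\ge0$, and $\int\lambda_\sigma$ is the limit of $\frac1T\#\{t\in A_T:(S_{t-h},\dots,S_{t-1})=\sigma\}$.

*Proof sketch.* Replace each window by its conditional law given $\mathcal F_{t-h-1}$. The error is a sum of $h$ martingales. ∎

## 4 Examples and Lower Bounds

### 4.1 Non-degenerate Libraries

**Proposition 4.1.** Take any finite list of mechanisms $\theta$, with repetitions allowed, and any $\epsilon\in(0,1]$. Let $f_\theta$ be independent random continuous functions of the parents, whose values at any finitely many distinct points have a joint density. Let $\eta_\theta(\cdot\mid u)$ be the $N(f_\theta(u),1)$ density. Then the library $\{(1-\epsilon)\theta+\epsilon\eta_\theta\}$ satisfies A2 almost surely.

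*Proof.* Fix $a\in\mathbb R^N$ with coordinates linearly independent over $\mathbb Q$. Let $\xi=(\xi_k)$ list the values of the functions $f_\theta$ at the relevant parent tuples. It has a joint density. The numbers $\eta_\theta(a\circ\iota)$ are $(2\pi)^{-1/2}e^{-(a_i-\xi_k)^2/2}$ for distinct pairs $(i,k)$. A monomial in them with exponents $e_{ik}$ is a nonzero constant times

$$\exp\sum_k\Big(\xi_k\sum_ie_{ik}a_i-\tfrac12\xi_k^2\sum_ie_{ik}\Big).$$

Distinct monomials have distinct linear terms in the exponent. They are therefore linearly independent functions of $\xi$, as one sees by comparing growth rates along a generic line.

So every nonzero real polynomial in these numbers is a nonzero analytic function of $\xi$, and it vanishes with probability zero. A nonzero rational polynomial in the values of the perturbed library is such a polynomial. There are countably many of them, and Fubini's theorem finishes the proof. ∎

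One admissible choice is

$$f(u)=\sum_{k\ge1}\frac{U_k\cos\langle\omega_k,u\rangle+U'_k\sin\langle\omega_k,u\rangle}{2^k(1+|\omega_k|)},\tag{4}$$

where the $\omega_k$ run through the rational vectors and the $U_k,U'_k$ are independent and uniform on $[-1,1]$. This function is bounded by 2 and is 2-Lipschitz. Its values have joint densities, because these sines and cosines span all functions on any finite set.

**Proposition 4.2.** Suppose all edges are lagged, and the mechanisms for each $j$ have the form $X^j_t=f(\text{parents})+\epsilon^j_t$ with a common noise density $g_j$. Suppose the functions $f$ are real analytic, pairwise distinct, and depend on each of their parents. Then A2′ holds.

*Proof.* For different pairs $(f,a)$ and $(f',a')$, the difference $f(a)-f'(a')$ is an analytic function of the grid. It is not identically zero. If $f\ne f'$, collapse the grid to one point where they differ. If $f=f'$, vary one coordinate in which $a$ and $a'$ differ.

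For almost every grid, the densities in A2′ are thus distinct translates of $g_j$. These are linearly independent, since the Fourier transform of $g_j$ does not vanish near zero. ∎

In particular, switching linear autoregressions with such noise satisfy A2′ with no exceptional parameter set.

### 4.2 Limits of Causal Discovery

**Theorem 4.3.**

(a) Let $\phi$ be a function of the set of regime graphs. Suppose $\phi$ is determined by the law of $X$ over all switching SCMs that have lagged edges, satisfy A2, and have an i.i.d. schedule of full support. Then $\phi$ depends only on the maximal graphs.

(b) Let $S$ be a stationary ergodic schedule with entropy rate $\mathsf h>0$, and let $G_1,\dots,G_K$ be any pairwise inequivalent graphs. There are mechanisms satisfying A1, A2 and A3, and a constant $c>0$, such that for every $T$ and every estimator,

$$\frac1T\sum_{t\le T}\Pr\big(\hat G_t\not\sim G_{S_t}\big)\ge c.$$

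This holds even if the mechanisms and the law of $S$ are known.

*Proof.* (a) Let $\mathcal G$ be a set of lagged graphs, and obtain $G'$ from some $G\in\mathcal G$ by deleting an edge into $j$. By Proposition 4.1, choose a library satisfying A2 with separate mechanisms for each member of $\mathcal G$ and one further mechanism $\theta'$ on $F_{G'}(j)$. Let $\theta$ be the mechanism for $j$ in the regime of $G$.

In the first model, add a copy of that regime with $\theta'$ in place of $\theta$, and give the two regimes equal probability. In the second model, merge them into one regime with mechanism $(\theta+\theta')/2$. The second library satisfies A2, since its values come from a triangular affine change of algebraically independent numbers.

The two models have the same law, so $\phi(\mathcal G\cup\{G'\})=\phi(\mathcal G)$. Repeating this step adds every subgraph of every member of $\mathcal G$ without changing $\phi$. The resulting set depends only on the maximal graphs.

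(b) Give each regime its own mechanisms $(1-\epsilon)g+\epsilon\eta_\theta$, where $g$ is the Cauchy density and $\eta_\theta$ is built from (4). Take zero initial values. These mechanisms are 1-regular and can be chosen to satisfy A2. They are at most $(1+C\epsilon)g$ for an absolute constant $C$. This bound and the martingale law of large numbers give the tightness in A3.

Comparing with the product Cauchy law bounds the mutual information:

$$I(S_{1:T};X_{1:T})\le nT\log(1+C\epsilon).$$

For small $\epsilon$, the conditional entropy of $S_{1:T}$ given the data is therefore at least $T\mathsf h/2$.

An estimate of $G_{S_t}$ up to $\sim$ is an estimate of $S_t$. If its average error is $e$, Fano's inequality and concavity give $\mathsf h_2(e)+e\log K\ge\mathsf h/2$, where $\mathsf h_2$ is binary entropy. Hence $e$ is bounded away from zero. ∎

Theorems 3.3 and 4.3(b) identify what periodicity provides.

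**Corollary 4.4.** Fix pairwise inequivalent regime graphs and a stationary ergodic schedule that uses every regime. The time-indexed graph can be recovered up to $\sim$, at all but a vanishing fraction of times, for every library satisfying A1, A2 and A3, if and only if the schedule has zero entropy.

## 5 Conclusions

With finitely many non-degenerate mechanisms, one trajectory reveals the maximal regime graphs under arbitrary recurrent switching. Memory in the schedule reveals the remaining graphs, and zero entropy reveals their timing.

These results concern what is statistically possible. Algorithm 1 is an exhaustive search over a function class, and $T_0$ comes from compactness and is not explicit. We do not claim that $\sim$ is the finest recoverable relation for non-rigid graphs. Efficient algorithms and explicit rates remain open.

## References

- Allman, Matias, Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.
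- Anandkumar, Hsu, Huang, Kakade (2012). Learning mixtures of tree graphical models. *NeurIPS*.
- Ax (1971). On Schanuel's conjectures. *Ann. Math.* 93.
- Balsells-Rodas, Wang, Mediano, Li (2024). Identifying nonstationary causal structures with high-order Markov switching models. arXiv:2406.17698.
- Frick, Munk, Sieling (2014). Multiscale change point inference. *JRSS B* 76.
- Furstenberg (1967). Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. *Math. Systems Theory* 1.
- Gao, Addanki, Yu, Rossi, Kocaoglu (2023). Causal discovery in semi-stationary time series. *NeurIPS*. arXiv:2407.07291.
- Hu, Shum (2012). Nonparametric identification of dynamic models with unobserved state variables. *J. Econometrics* 171.
- Huang et al. (2020). Causal discovery from heterogeneous/nonstationary data. *JMLR* 21.
- Hulsman, Balsells-Rodas, Magliacane (2026). Identifiable Markov switching models with instantaneous effects and exponential families. arXiv:2606.02231.
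- Kamae (1973). Subsequences of normal sequences. *Israel J. Math.* 16.
- Mazaheri, Gordon, Rabani, Schulman (2026). Causal discovery in mixtures of populations. *UAI*. arXiv:2311.07454.
- Peters, Bühlmann, Meinshausen (2016). Causal inference by using invariant prediction. *JRSS B* 78.
- Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
- Rabel, Runge (2025). Context-specific causal graph discovery with unobserved contexts. arXiv:2511.21537.
- Rahmani, Frossard (2023). Causal temporal regime structure learning. arXiv:2311.01412.
- Runge et al. (2019). Detecting and quantifying causal associations in large nonlinear time series datasets. *Sci. Adv.* 5.
- Ryabko (1984). Twice-universal coding. *Probl. Inf. Transm.* 20.
- Saeed, Panigrahi, Uhler (2020). Causal structure discovery from distributions arising from mixtures of DAGs. *ICML*.
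- Saggioro, de Wiljes, Kretschmer, Runge (2020). Reconstructing regime-dependent causal relationships from observational time series. *Chaos* 30.
- Varıcı, Katz, Wei, Sattigeri, Tajer (2024). Interventional causal discovery in a mixture of DAGs. *NeurIPS*.
- Vidal, Soatto, Ma, Sastry (2003). An algebraic geometric approach to the identification of a class of linear hybrid systems. *IEEE CDC*.

# Appendix

## A Proof of the Covering Lemma

A *derivation* is an additive map $D:\mathbb R\to\mathbb R$ with $D(ab)=aDb+bDa$. We use a standard fact about fields of characteristic zero. If $t_1,\dots,t_k$ are algebraically independent over a subfield of $\mathbb R$, then some derivation vanishes on that subfield and has $Dt_i=1$ for all $i$.

We apply derivations to functions value by value. Thus $D\psi$ depends only on the coordinates on which $\psi$ depends.

Call a grid in $\mathbb R^V$ *free* if the values of all mechanisms on it are algebraically independent over $\mathbb Q$. A mechanism contributes one value for each point in the projection of the grid onto its family. Under A2 almost every grid is free, and subgrids of free grids are free.

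**Lemma A.1.** Let $\Gamma$ be a free $M$-grid and $\theta$ a mechanism with family $F$. Let $\psi_1,\dots,\psi_c$, with $c\ge1$, be real functions on $\Gamma$, each of which ignores at least one coordinate in $F$. If $M>cN^d$, there are an $N$-subgrid and a derivation $D$ such that, on this subgrid,

$$D\theta=1,\qquad D\theta'=0\ \text{ for every other mechanism }\theta',\qquad D\psi_i=0\ \text{ for all }i.$$

*Proof.* Keep any $N$ values in each coordinate outside $F$. On the resulting product set, the $\psi_i$ take at most $b=cM^{|F|-1}N^{d-|F|}$ values in total. Let $k$ be the field generated by the values of the other mechanisms. Let $k'$ be its extension by the values of the $\psi_i$.

The $M^{|F|}$ values of $\theta$ are algebraically independent over $k$, and $k'$ has transcendence degree at most $b$ over $k$. So after discarding at most $b$ values of $\theta$, the rest are algebraically independent over $k'$.

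Choose $N$ values uniformly at random in each coordinate of $F$. The expected number of discarded values on the resulting subgrid is at most $b(N/M)^{|F|}=cN^d/M<1$. Some choice therefore contains none. For that choice, take $D$ to vanish on $k'$ and to equal 1 on the values of $\theta$. ∎

**Proof of Lemma 3.4 under A2.**

*Step 1: choose a grid.* Let $Y$ be the set of $z$ at which the vectors $w_s(z)$, $s\in I$, are independent. Fix a large $M$. By the Lebesgue density theorem, $Y\times\mathbb R^n$ fills more than a fraction $1-M^{-d}$ of some cube.

Draw an $M$-grid with independent uniform coordinates in that cube. With positive probability all its points lie in $Y\times\mathbb R^n$. Almost surely it is free and (1) holds at all its points. Fix a grid with all three properties.

*Step 2: isolate one regime.* Fix $s\in I$. For $0\le j\le n$, define

$$\mathcal S_j=\{s':\theta_{i,s'}=\theta_{i,s}\text{ for all }i\le j\},$$
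$$\mathcal L_j=\{l:\text{each }F_{G_s}(i),\ i\le j,\text{ lies in a family of }H_l\}.$$

We claim that on a subgrid, whose side tends to infinity with $M$,

$$\sum_{s'\in\mathcal S_j}w_{s'}\prod_{i>j}\theta_{i,s'}=\sum_{l\in\mathcal L_j}w'_l\,U_{l,j}.\tag{5}$$

Here $U_{l,j}$ is a sum of at most $n^j$ products of $n$ functions, one on each family of $H_l$. For $j=0$ this is (1).

Assume (5) for some $j<n$. Apply Lemma A.1 to $\theta=\theta_{j+1,s}$ and the following functions:

- all components of all the weights $w_{s'}$ and $w'_l$, which ignore the coordinate $(j+1,0)$;
- all factors in $U_{l,j}$ for $l\in\mathcal L_j\setminus\mathcal L_{j+1}$, each of which ignores some coordinate of $F_\theta$.

The number of these functions is at most $r(K+L)+Ln^n$, whatever the size of the grid.

Apply the resulting $D$ to (5). On the left, terms without $\theta$ vanish, and the other terms lose the factor $\theta$. On the right, terms outside $\mathcal L_{j+1}$ vanish. The other terms become $w'_l\,DU_{l,j}$, which has the required form by the product rule. This proves the claim.

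Regimes are distinct, so $\mathcal S_n=\{s\}$. The case $j=n$ gives

$$w_s(z)\in\operatorname{span}\{w'_l(z):G_s\preceq H_l\}\tag{6}$$

throughout a subgrid.

*Step 3: match the regimes.* Repeat Step 2 for each $s\in I$, starting from (1) on the current subgrid. If $M$ is large enough, a point remains at which (6) holds for all $s\in I$.

At that point the vectors $w_s(z)$ are independent. So for each $I'\subseteq I$, at least $|I'|$ indices $l$ satisfy $G_s\preceq H_l$ for some $s\in I'$. Hall's marriage theorem gives the injection. ∎

**Proof of Lemma 3.4 under A2′.** Choose a grid of values of $z$ inside $Y$ as in Step 1. Require that the independence in A2′ holds on it, and that at each grid point (1) holds for almost every $x$. Write $q_l=\prod_j\psi_{j,l}$. At each grid point, (1) is an identity in the algebraic tensor product $\mathbb R^r\otimes L^1(\mathbb R)^{\otimes n}$, which embeds in $L^1(\mathbb R^n;\mathbb R^r)$.

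Fix $s$ and $j$, and let $P=\mathrm{Pa}_{G_s}(j)$. Call $l$ *bad* if $P\not\subseteq\mathrm{Pa}_{H_l}(j)$. If $P$ is empty, no $l$ is bad. Keep $N$ values in each coordinate outside $P$. The functions $\psi_{j,l}(\cdot\mid z)$ with $l$ bad then span a space of dimension at most $b=LM^{|P|-1}N^{n\tau-|P|}$.

The $M^{|P|}$ densities of $\theta_{j,s}$ are independent modulo the densities of the other mechanisms for $j$. After discarding at most $b$ of them, the rest are independent modulo the bad functions as well. The random choice in Lemma A.1 gives an $N$-subgrid that avoids the discarded ones, provided $M>LN^{n\tau}$.

On this subgrid, some linear functional $\Lambda_j$ on $L^1(\mathbb R)$ equals 1 on the densities of $\theta_{j,s}$. It vanishes on those of the other mechanisms for $j$ and on the bad functions.

Do this successively for $j=1,\dots,n$, and apply $\Lambda_1\otimes\dots\otimes\Lambda_n$ to (1). This gives (6), and Step 3 is unchanged. ∎

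## B Estimation from One Trajectory

### B.1 Code Lengths

By construction, $\sum_Ae^{-\kappa(A)}=1$ and

$$\kappa(\{t:a_t=i,\ a'_t=i'\})\le\mathrm{len}(a)+\mathrm{len}(a')+2\log K_{\rm ub}.\tag{7}$$

Consider a context of length $r$ that occurs $k$ times in $a$, with next-symbol counts $k_1,k_2,\dots$. Its contribution to $Q_r(a)$ is

$$\binom{k+K_{\rm ub}-1}{K_{\rm ub}-1}^{-1}\binom{k}{k_1,k_2,\dots}^{-1}\ \ge\ (T+1)^{-K_{\rm ub}}\prod_i(k_i/k)^{k_i}.$$

Multiplying over contexts gives

$$\mathrm{len}(S_{1:T})\le T\,\mathsf H_{r,T}+K_{\rm ub}^{r+1}\log(T+1)+r\log2.$$

Thus $\mathrm{ent}(S)=0$ implies $\mathrm{len}(S_{1:T})=o(T)$. Applying the bound and (7) to the constant sequence gives $\kappa([T])=O(\log T)$.

### B.2 Concentration

We use Theorem 3.5 of Pinelis (1994) in the following form. If $\Delta_1,\dots,\Delta_T$ are martingale differences of norm at most 2 in a separable Hilbert space, then

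$$\Pr\Big(\big\|\tfrac1T\textstyle\sum_t\Delta_t\big\|\ge\varepsilon\Big)\le2e^{-T\varepsilon^2/8}.$$

At $\varepsilon=\varepsilon_T(A)$ the right side equals $2e^{-\kappa(A)}T^{-5}$.

Probability measures have norm at most 1. For fixed $A$ and $m$, the summands of the true residual are therefore such differences. A union bound shows that the true explanation is rejected with probability at most $2T^{-4}$.

For fixed $A$, $m$ and $i\ge1$, the same inequality applies to

$$\Delta_t=\mathbf 1_A(t)\big[\mathrm{Law}(W^m_t\mid\mathcal F_{t-i})-\mathrm{Law}(W^m_t\mid\mathcal F_{t-i-1})\big].$$

Take a union bound over $A$ and $m,i\le T$, and sum over $i\le h$. Outside an event of probability $2T^{-3}$,

$$\Big\|\frac1T\sum_{t\in A}\big(\delta_{W^m_t}-\mathrm{Law}(W^m_t\mid\mathcal F_{t-h-1})\big)\Big\|\le h\,\varepsilon_T(A)\tag{8}$$

for all $A$, all $\tau\le m\le T$ and all $h\le m$. Let $\Omega_T$ be the event that (8) holds and the truth is accepted. Then $\Pr(\Omega_T)\ge1-4T^{-3}$.

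Under A3 the sets $\{t\le T:S_t=b\}$ are $\mathcal F_0$-measurable. The same argument gives (8) for them with right side $h\,\varepsilon_T([T])$, outside an event of probability $2KT^{-3}$. By the Borel–Cantelli lemma, all these bounds hold almost surely for large $T$.

We also need the following fact.

**(V)** If signed measures $\mu_T$ have bounded total variation, converge vaguely to $\mu$, and satisfy $\|\mu_T\|\to0$, then $\mu=0$.

Indeed, $\big|\int e^{-|u-y|^2}d\mu_T(u)\big|\le\|\mu_T\|$ for every $y$. So the Gaussian convolution of $\mu$ vanishes, and hence so does its Fourier transform.

### B.3 Proofs of Lemmas 3.5 and 3.6

**Proof of Lemma 3.5.** There are finitely many lists of graphs. The Arzelà–Ascoli theorem and Fatou's lemma give (i). Pass to a subsequence along which each $\nu^T_{s,l}=\frac1T\sum_{t\in A_{s,l}}\delta_{W^m_t}$ converges vaguely, say to $\nu_{s,l}$.

For $t>m$, the law of $W^m_t$ given $\mathcal F_{t-m-1}$ has density at most $B^{nm}$. This is because each slice has conditional density at most $B^n$. Apply (8) with $A=[T]$ and $h=m$, and then (V). It follows that $\sum_{s,l}\nu_{s,l}$ has density at most $B^{nm}$, which proves (ii).

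Let $A=\bigcup_{(s,l)\in J}A_{s,l}$, and let $q^T_l$ be the fitted transition densities. Both the truth and the fitted explanation are accepted. Subtracting their residuals gives

$$\Big\|\sum_{(s,l)\in J}\nu^T_{s,l}\otimes(p_s-q^T_l)\Big\|\le2\varepsilon_T(A)\to0.$$

For continuous compactly supported $\varphi$, the functions $(v,z)\mapsto\int\varphi(v,z,x)\,q^T_l(x\mid z)\,dx$ are continuous, share a compact support, and converge uniformly. So the measure inside the norm converges vaguely to the measure whose density is the left side of (2). Fact (V) proves (iii). ∎

**Proof of Lemma 3.6.** Under A3, for $t>h$, the law of $W^m_t$ given $\mathcal F_{t-h-1}$ is explicit. It has $y=Z_{t-h}$, and its remaining slices have the product density in (3) with $\sigma=(S_{t-h},\dots,S_{t-1})$.

For each $\sigma$, consider $\frac1T\sum\delta_{Z_{t-h}}$, summed over the times $t\in A_T$ with that word. By tightness these measures converge weakly along a subsequence, so their masses converge too. Each limit is dominated by a limit of the empirical measure of all the $Z_t$. By the preceding proof it therefore has a density $\lambda_\sigma$.

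Since the $p_s$ are continuous, the averaged conditional laws converge vaguely to (3). By Section B.2 and (V), the empirical measures have the same vague limit. Tightness makes the convergence weak. ∎

## C Proofs of the Theorems

Throughout, put $w_s=\sum_lw_{s,l}$ and $w'_l=\sum_sw_{s,l}$. With $J$ the set of all pairs, (2) becomes

$$\sum_sw_s(v,z)\,p_s(x\mid z)=\sum_lw'_l(v,z)\,q_l(x\mid z)\quad\text{a.e.}\tag{9}$$

**Proof of Theorem 3.1.** Part (a) holds because the truth is accepted on $\Omega_T$.

Suppose (b) fails. Then for some fixed $s$ there are arbitrarily large $T$, schedules, and outcomes in $\Omega_T$ that satisfy the frequency condition but admit an accepted explanation with no $H_l\succeq G_s$.

Apply Lemma 3.5 with $m=\tau$. The mass of a compact set cannot drop in a vague limit, so $\int_{|z|\le R}w_s\ge\rho$. Thus $w_s\ne0$ on a set of positive measure. Lemma 3.4, applied to (9) with $r=1$ and $I=\{s\}$, gives some $H_l\succeq G_s$. This is a contradiction. ∎

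The other two proofs use a consequence of Step 3 of the algorithm.

**(M)** Suppose the truth is accepted and some injection $\pi$ satisfies $G_s\preceq\hat H_{\pi(s)}$ for all $s$. Then

$$\sum_s\mathrm{size}(G_s)\le\sum_s\mathrm{size}(\hat H_{\pi(s)})\le\sum_l\mathrm{size}(\hat H_l)\le\sum_s\mathrm{size}(G_s).$$

Sizes are positive, so $\hat L=K$ and $G_s\sim\hat H_{\pi(s)}$ for all $s$. The truth also attains the minimal total size, so $\mathrm{len}(\hat\ell)\le\mathrm{len}(S_{1:T})$.

**Proof of Theorem 3.2.** Fix an outcome at which the schedule has memory, tightness holds, and the bounds of Section B.2 hold for large $T$. By (M), it suffices to show that every subsequence has a further subsequence along which the selected graphs admit such an injection.

Take $h$ from Definition 2.4 and $m=h+\tau$. Apply Lemma 3.5 to the selected explanations, and Lemma 3.6 to each set $\{t:S_t=b\}$. Then $w_b$ has the form (3), with coefficients $\lambda_{\sigma,b}$.

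For $u\in[K]^{h-\tau}$, let $\bar\lambda_{u,b}$ be the sum of the $\lambda_{\sigma,b}$ over the words $\sigma$ that begin with $u$. The matrix $(\int\bar\lambda_{u,b})$ is a limit point of $\Pi_T$, so it has $K$ independent rows $u^1,\dots,u^K$. By multilinearity, the determinant of these rows is the integral of

$$\det\big[\bar\lambda_{u^k,b}(y_k)\big]_{k,b}\tag{10}$$

over $y_1,\dots,y_K$. So (10) is nonzero on a set of positive measure.

Fix $(y_1,\dots,y_K)$ in that set. Put $v_k=(y_k,x^k_1,\dots,x^k_{h-\tau})$ and use a common $z$. By (3), $\det[w_b(v_k,z)]_{k,b}$ is a polynomial in evaluations of mechanisms. Its coefficients lie in the field $k_0$ generated by the $e=K^{h+2}$ numbers $\lambda_{\sigma,b}(y_k)$.

This polynomial is nonzero. To see this, make the following substitution.

- If the child coordinate of an evaluation lies in $x^k_i$, substitute 1 when the mechanism belongs to regime $u^k_i$, and 0 otherwise.
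- If the child coordinate lies in $z$, substitute 1.

Regimes are distinct, so in row $k$ exactly the words beginning with $u^k$ survive. The result is (10).

Now draw $e+1$ independent Gaussian copies of all the coordinates other than the $y_k$. By A2 and Fubini's theorem, for almost every $(y_1,\dots,y_K)$ the evaluations in all copies are almost surely jointly algebraically independent over $\mathbb Q$.

If the determinant vanished in every copy, these disjoint groups of evaluations would each satisfy a nontrivial relation over $k_0$. Passing from $\mathbb Q$ to $k_0$ would lower their transcendence degree by at least $e+1$. This is impossible, since $k_0$ has transcendence degree at most $e$.

Hence $\det[w_b(v_k,z)]$ is nonzero on a set of positive measure. By Fubini's theorem, fix $v_1,\dots,v_K$ such that it is nonzero for a positive-measure set of $z$, and such that (9) holds almost everywhere at each $v_k$. Lemma 3.4, applied with $I=[K]$ to the vectors $(w_b(v_k,z))_{k\le K}$, gives the injection. ∎

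**Proof of Theorem 3.3.** Fix an outcome at which the hypotheses and the eventual bounds of Section B.2 hold. It suffices to show that every subsequence has a further subsequence along which the conclusions hold with one fixed relabeling. Apply Lemma 3.5 with $m=\tau$ to the selected explanations, and assume also that each $|A_{s,l}|/T$ converges.

We first record a positivity property. Suppose $\kappa(A_T)=o(T)$ and $|A_T|/T$ has a positive limit. Then any limit of $\frac1T\sum_{t\in A_T}\delta_{Z_t}$ has an almost everywhere positive density. This follows from Lemma 3.6 with $h=\tau$ by integrating (3) over $y$, since the mechanisms are positive almost everywhere.

*Step 1: the list of graphs.* Zero entropy gives $\mathrm{len}(S_{1:T})=o(T)$. By (7), each set $\{t:S_t=s\}$ has $\kappa=o(T)$. Hence $w_s>0$ almost everywhere, and (2) gives

$$w_s(z)\,p_s(x\mid z)=\sum_lw_{s,l}(z)\,q_l(x\mid z)\qquad\text{for each }s.$$

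Stack these $K$ identities into one of the form (1). The weight of regime $s$ is $w_s(z)$ times the $s$-th basis vector of $\mathbb R^K$, so the weights are independent for almost every $z$. Lemma 3.4 gives an injection. By (M), $\hat L=K$ and $\mathrm{len}(\hat\ell)=o(T)$.

*Step 2: the labels.* By (7), every $A_{s,l}$ now has $\kappa=o(T)$. Call $s$ and $l$ *linked* if $|A_{s,l}|/T$ has a positive limit. For a linked pair, $w_{s,l}>0$ almost everywhere. So (2) with $J=\{(s,l)\}$ gives $q_l=p_s$ almost everywhere, and hence everywhere by continuity.

Distinct regimes have distinct transition densities. Under A2 their values are distinct monomials in algebraically independent numbers. Under A2′ they are distinct tensor products of linearly independent densities.

Each label is therefore linked to at most one regime. Each regime has positive lower frequency, so it is linked to at least one label. Since there are $K$ labels, the links form a bijection $\pi$. Thus $\hat\ell_t=\pi(S_t)$ for all but $o(T)$ times, and $\hat q_{\pi(s)}\to p_s$ locally uniformly.

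*Step 3: the graph attached to each label.* Apply Lemma 3.4 to the identity $p_s=q_{\pi(s)}$, with weight 1 on each side and weight 0 on the other regimes. It gives $G_s\preceq\hat H_{\pi(s)}$ for every $s$. By (M), $G_s\sim\hat H_{\pi(s)}$. ∎
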